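\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmagain}{Theorems 1 and 2}
\newtheorem*{propagain}{Proposition 1}

\title{A Single Recursion for Value Iteration\\ with Inverse Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse policy evaluation turns a value estimate into a policy by minimizing the Bellman residual over policies. Chan, De Asis and Sutton bounded the loss of this policy when the estimate comes from exact or approximate value iteration. Their argument splits the loss into three terms and estimates each in turn, once for each setting. In this note, we obtain both bounds from one scalar recursion, with the same hypotheses and constants. The key observation is that the next approximation error does not affect the current policy, and can be set to zero. The loss is then at most a potential which value iteration contracts. We also give a three-state example in which the bounds hold with equality.
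\end{abstract}

\section{Policies from Value Estimates}
A value-based agent has to convert its estimates into decisions, and it usually does so by acting greedily. \citet{chan2020} proposed a different rule, \textit{inverse policy evaluation} (IPE): choose the policy whose Bellman equation the estimate comes closest to satisfying. Their main theoretical result bounds the loss of this rule along a run of value iteration, a combination they call VI-IPE.

With approximation errors, the bound has five terms, and one of them seems to stand apart from the two discounted sums. It is in fact the missing first term of one of those sums. Once it is put back, the whole bound is the solution of one linear recursion.

Our aim is a simpler proof of this known guarantee. We contribute 1) a short argument that proves the exact and approximate theorems together, without auxiliary lemmas, and 2) an example showing that the bounds are attained, which also clarifies how they should be read.

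\section{Bellman Operators}
Consider a Markov Decision Process (MDP) with a finite state set $\Ss$, finite action sets, expected rewards $r(s,a)$, transition probabilities $p(s'|s,a)$, and discount factor $\gamma\in[0,1)$ \citep{puterman1994}. A policy $\pi$ takes action $a$ in state $s$ with probability $\pi(a|s)$. For $V\in\R^{|\Ss|}$, let $q_V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')$. The \textit{Bellman operators} are
\[
(\T^\pi V)(s)=\sum_a\pi(a|s)\,q_V(s,a),\qquad (\T^*V)(s)=\max_a q_V(s,a).
\]
Their fixed points are the value function $V^\pi$ and the optimal value function $V^*$. Choosing a maximizing action in each state gives a \textit{greedy} policy $\beta$ for $V$, which satisfies $\T^\beta V=\T^*V$.

Throughout, $\|\cdot\|$ is any norm in which these operators are $\gamma$-contractions:
\begin{equation}\label{eq:contract}
\|\T U-\T V\|\le\gamma\|U-V\|\qquad\text{for all $U,V$, where $\T$ is $\T^*$ or any $\T^\pi$.}
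\end{equation}
This is the contraction hypothesis as \citet{chan2020} use it in their proofs. Following them, we call a minimizer of $\pi\mapsto\|\T^\pi V-V\|$ an \textit{evaluation policy} of $V$. The \textit{loss} of $\pi$ is $\|V^\pi-V^*\|$.

\section{Residual Bounds}
If a $\gamma$-contraction moves a point by $\delta$, then its fixed point lies within $\delta/(1-\gamma)$ of that point. This consequence of Banach's principle is standard in dynamic programming \citep{denardo1967,bertsekas2022}. We derive the instance we need in one line, by the rearrangement on which \citet{palais2007} bases his proof of the principle. Using $\delta/(1-\gamma)$ as a potential is also classical: it is the usual way to deduce Banach's theorem from that of \citet{caristi1976}.

The accumulation of errors in a perturbed contraction was studied by \citet{ostrowski1967}. For greedy policies, \citet{williams1994} bound the loss by the Bellman residual, and \citet{singh1994} bound it by the distance to $V^*$. \citet{scherrer2012} show that the standard guarantee for approximate value iteration is tight. Our example borrows their device of using errors of opposite signs to create a tie.

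For VI-IPE, the only earlier proof we know is that of \citet{chan2020}. It 1) splits the loss at the two points $\T^{\pi_k}V_k$ and $V_k$, 2) unrolls a recursion for the distance to $V^*$, 3) unrolls another for the residual, with an exceptional first step, and 4) carries the resulting sum through a further inequality for the remaining term. We keep their comparison of an evaluation policy's residual with that of $\T^*$, and our tools are the same elementary ones. The saving is that we split at $V_k$ only, have no exceptional step, and unroll one recursion, at the very end.

\section{A Potential for VI-IPE}
We state the results here and prove them in the appendix. The two theorems are those of \citet{chan2020}, with their factor $1+\frac{\gamma}{1-\gamma}$ written as $\frac1{1-\gamma}$.

\begin{theorem}[VI-IPE]\label{thm:exact}
Assume \eqref{eq:contract}. Starting from any $V_0$, let $V_{i+1}=\T^*V_i$. For $k\ge0$, every evaluation policy $\pi_k$ of $V_k$ satisfies
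\[
\|V^{\pi_k}-V^*\|\le\frac{\gamma^k}{1-\gamma}\|V_1-V_0\|+\gamma^k\|V_0-V^*\|.
\]
\end{theorem}

The approximate version involves the error $\epsilon_k$, so it begins at $k=1$.

\begin{theorem}[Approximate VI-IPE]\label{thm:approx}
Assume \eqref{eq:contract}. Starting from any $V_0$, let $V_{i+1}=\T^*V_i+\epsilon_{i+1}$, with arbitrary errors $\epsilon_1,\epsilon_2,\ldots\in\R^{|\Ss|}$. For $k\ge1$, every evaluation policy $\pi_k$ of $V_k$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\|V^{\pi_k}-V^*\|\le{}&\frac1{1-\gamma}\Big(\gamma^k\|V_1-V_0\|+\|\epsilon_k\|+\sum_{t=1}^{k-1}\gamma^t\|\epsilon_{k-t+1}-\epsilon_{k-t}\|\Big)\\
&+\gamma^k\|V_0-V^*\|+\sum_{t=0}^{k-1}\gamma^t\|\epsilon_{k-t}\|.
\end{split}
\end{equation}
\end{theorem}

\subsection{Why is one recursion enough?}
Nothing in \eqref{eq:main} depends on $\epsilon_{k+1}$, so we may let the step after $V_k$ be exact. This choice does two things. First, the step length $\|V_{k+1}-V_k\|$ becomes the residual of a greedy policy, and so bounds the residual of $\pi_k$. Second, the isolated term $\|\epsilon_k\|$ becomes $\|\epsilon_{k+1}-\epsilon_k\|$, the $t=0$ term of the sum beside it. The two lines of \eqref{eq:main} then have the same weights and the same range of summation, so we only need to follow
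\[
\Phi_i:=\frac{\|V_{i+1}-V_i\|}{1-\gamma}+\|V_i-V^*\|.
\]
The loss is at most $\Phi_k$, and each iteration contracts $\Phi$ by $\gamma$, up to the errors.

\section{A 3-state MDP}
The proof of the theorems does not depend on this section. We use one small example, with $0<\gamma<1$, to answer three questions about them.

\medskip\noindent\textbf{Question 1: Can the bounds be lowered?}
Not in general. They are attained for every $k$, with or without errors.

\begin{proposition}\label{prop:tight}
Let $k\ge1$ and $1-\gamma\ge e_1\ge\dots\ge e_k\ge0$. In the maximum norm, \eqref{eq:main} holds with equality and positive loss for some three-state MDP, some $V_0$, some errors with $\|\epsilon_i\|=e_i$, and some evaluation policy $\pi_k$.
\end{proposition}

\noindent\textbf{Question 2: Does the loss fall at every iteration?}
\citet{chan2020} describe Theorem~\ref{thm:exact} as giving monotonic improvement. The bound is monotone, but the loss need not be. In our example, it can rise from $0$ to $\gamma$ in one exact step.

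\medskip\noindent\textbf{Question 3: What if the contraction modulus is not the discount factor?}
This can happen in a weighted maximum norm. Our proof uses $\gamma$ only through \eqref{eq:contract}, so both theorems hold with any common modulus below $1$ in place of $\gamma$. The example shows that they can fail if the discount factor is kept instead.

\section{Discussion and Conclusion}
The guarantees for VI-IPE follow from two facts: 1) the loss of an evaluation policy is at most $\Phi_k$ when the next step is exact, and 2) value iteration contracts $\Phi$ up to its errors. Like the original theorems, our argument assumes that the IPE problem is solved at iteration $k$, and it does not analyze the sampled gradient updates used in practice. The equality case relies on an unfavorable choice among evaluation policies, so particular tie-breaking rules may admit better bounds.

\section*{Broader Impact}
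This note changes no algorithm. It should make an existing guarantee easier to check and to teach. Where reliability matters, that guarantee should not be taken as a promise that each policy improves on the last.

\appendix
\section{Proofs}

\begin{thmagain}
Assume \eqref{eq:contract}, let $V_{i+1}=\T^*V_i+\epsilon_{i+1}$, and let $\pi=\pi_k$ be an evaluation policy of $V_k$. Then \eqref{eq:main} holds for $k\ge1$. If all errors vanish, it holds for $k\ge0$ with the error terms omitted.
\end{thmagain}

\begin{proof}
We may assume $\epsilon_{k+1}=0$: for $k\ge1$ the claim does not involve it, and in the exact case it is zero already. Then $V_{k+1}=\T^\beta V_k$ for a greedy policy $\beta$, so the minimality of $\pi$ gives $\|\T^\pi V_k-V_k\|\le\|V_{k+1}-V_k\|$. Since $V^\pi=\T^\pi V^\pi$,
\[
\|V^\pi-V_k\|\le\|\T^\pi V^\pi-\T^\pi V_k\|+\|\T^\pi V_k-V_k\|\le\gamma\|V^\pi-V_k\|+\|V_{k+1}-V_k\|.
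\]
Solving for $\|V^\pi-V_k\|$ and adding $\|V_k-V^*\|$, we get
\[
\|V^\pi-V^*\|\le\Phi_k,\qquad\text{where}\quad\Phi_i=\frac{\|V_{i+1}-V_i\|}{1-\gamma}+\|V_i-V^*\|.
\]
For $i\ge1$, we have $V_{i+1}-V_i=\T^*V_i-\T^*V_{i-1}+\epsilon_{i+1}-\epsilon_i$ and $V_i-V^*=\T^*V_{i-1}-\T^*V^*+\epsilon_i$. By \eqref{eq:contract},
\[
\Phi_i\le\gamma\,\Phi_{i-1}+\frac{\|\epsilon_{i+1}-\epsilon_i\|}{1-\gamma}+\|\epsilon_i\|.
\]
Applying this for $i=k,\dots,1$ yields
\[
\Phi_k\le\gamma^k\Phi_0+\sum_{t=0}^{k-1}\gamma^t\left(\frac{\|\epsilon_{k-t+1}-\epsilon_{k-t}\|}{1-\gamma}+\|\epsilon_{k-t}\|\right),
\]
which is the right-hand side of \eqref{eq:main} because $\epsilon_{k+1}=0$.
\end{proof}

Both theorems are now proved. The rest of the appendix concerns the example.

\begin{propagain}
For $0<\gamma<1$, $k\ge1$ and $1-\gamma\ge e_1\ge\dots\ge e_k\ge0$, there is a three-state instance with $\|\epsilon_i\|=e_i$ and positive loss for which \eqref{eq:main} is an equality in the maximum norm.
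\end{propagain}

\begin{proof}
Put $e_{k+1}=0$, $x_0=1$ and $x_i=\gamma x_{i-1}+e_i>0$. The states are $(s,g,b)$, in that order. States $g$ and $b$ are absorbing, with reward $0$. From $s$, one action leads to $g$ with reward $0$, and the other leads to $b$ with reward $-2x_k$. Thus $V^*=0$. Take
\[
\epsilon_i=(-e_i,-e_i,e_i),\qquad V_0=(c,-1,1),\qquad c=\max\{-\gamma,\ \gamma-2x_k\}-e_1\in[-1,1].
\]
Then $V_i(g)=-x_i$, $V_i(b)=x_i$ and $V_1(s)=c$. Since $x_k\ge\gamma x_{k-1}$,
\[
V_k(s)=\max\{-\gamma x_{k-1},\ \gamma x_{k-1}-2x_k\}-e_k=-x_k.
\]
A policy $\pi$ that moves from $s$ to $b$ with probability $u$ therefore has
\begin{equation}\label{eq:example}
\T^\pi V_k-V_k=(1-\gamma)x_k\,(1-2u,\ 1,\ -1),\qquad V^\pi=(-2ux_k,\ 0,\ 0).
\end{equation}
All these residuals have the same norm. Hence $u=1$ gives an evaluation policy, and its loss is $2x_k$.

It remains to evaluate the bound. Since $\|V_0-V^*\|=1$, its second line is $\gamma^k+\sum_{t=0}^{k-1}\gamma^te_{k-t}=x_k$. Since $\|V_1-V_0\|=x_0-x_1$ and $x_i-x_{i+1}=\gamma(x_{i-1}-x_i)+e_i-e_{i+1}$, its first line is
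\[
\frac1{1-\gamma}\Big(\gamma^k(x_0-x_1)+\sum_{t=0}^{k-1}\gamma^t(e_{k-t}-e_{k-t+1})\Big)=\frac{x_k-x_{k+1}}{1-\gamma}=x_k.
\]
The total is $2x_k$, as required.
\end{proof}

For Questions 2 and 3, take $k=1$ and $e_1=0$, so that $x_1=\gamma$, $V_0=(-\gamma,-1,1)$ and $V_1=(-\gamma,-\gamma,\gamma)$. Only the residual at $s$ depends on the policy. It vanishes at $u=0$ for $V_0$, and at $u=1/2$ for $V_1$. These are therefore evaluation policies, and their losses are $0$ and $\gamma$. This answers Question 2.

For Question 3, use the norm $\|V\|=\max\{w|V(s)|,|V(g)|,|V(b)|\}$ with $1<w<1/\gamma$. No transition enters $s$, so all Bellman operators contract with modulus $w\gamma<1$. By \eqref{eq:example}, $u=(1+1/w)/2$ gives an evaluation policy of $V_1$, with loss $(1+w)\gamma$. However, $\|V_0-V^*\|=1$ and $\|V_1-V_0\|=1-\gamma$, so the bound of Theorem~\ref{thm:exact} computed with the discount factor would be only $2\gamma$.

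\end{document}
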